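# Evaluating Decision Rules Across Many Dependent Experiments: The Exact Error Exponent and the Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms compare launch rules by estimating the cumulative returns that each would have earned on past A/B tests. Existing guarantees assume that a launch does not change later tests. Without that assumption, a new rule leads to experiments that were never run, and a deterministic status quo rule provides no importance weights for reaching them. We determine how much of this dependence can be overcome. Consider $n$ independent sequences of $T$ experiments, in which true effects depend arbitrarily on earlier launches. For a general sampling model and any two rules, we find the exact minimax error exponent when $T$ is proportional to $\log n$. It is governed by a divergence $\kappa_s$ between the rules, defined by a convex program for a single experiment. When $0<\kappa_0<\infty$, consistent evaluation is possible below the depth $\log n/\kappa_0$ and impossible above it. For Gaussian experiments with signal-to-noise ratio at most $R$, we show that $\kappa_0$ is finite even without randomized launches. For a change of proxy metric, $\kappa_0=I\log(1/R^2)+O(R^2)$, where $I\asymp R^2$ is the largest Kullback–Leibler divergence between the two rules' launch probabilities.

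## 1 Introduction

A firm that runs many A/B tests usually decides them with a standing rule, and it would like to know whether another rule would do better. Chou, Gray, Kallus, Bibaut, and Ejdemyr [1] propose to answer this by estimating the cumulative returns that the other rule would have earned on the firm's past tests. They remove the winner's curse by cross-validation and use the method to justify a change of proxy metric at Netflix.

Their analysis holds the list of experiments fixed while the rule changes. The first open direction in their conclusion is to let experiments depend on earlier launches. Such dependence arises in several ways:

- **Redundancy.** Launching one feature removes the benefit of a similar feature.
- **Follow-ups.** A launch creates a product surface on which later tests are run.
- **Retries.** A rejected idea is revised and tested again.

Can the returns of a new rule still be learned? The obstacle is that the firm sees only the branch of history selected by its status quo rule. That rule is typically a deterministic function of the observed data, so the overlap condition of off-policy evaluation fails. On the other hand, weak experiments are decided partly by sampling noise. Given the *true* effects, every branch has some chance of being observed, although these chances are unknown.

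We give a sharp answer. Suppose the experiments form $n$ independent *lineages* of depth $T$, with arbitrary dependence on earlier launches within each lineage. We define numbers $\kappa_s$, for $0<s<1$, from the two rules and the sampling model of one experiment. When $T$ is proportional to $\log n$, we prove that

$$
\text{minimax error}=n^{o(1)}\min\left\{1,\ \inf_{0<s<1}\left(\frac{e^{T\kappa_s}}{n}\right)^{s/2}\right\}.
$$

If $\kappa_0=\inf_s\kappa_s$ is positive and finite, then $T^*=\log n/\kappa_0$ is a sharp threshold for consistent evaluation.

We also compute this threshold for weak experiments. Take the proxy example of [1], where a treatment launches if its estimated effect on the proxy is positive. If the old and new proxies have noise correlation $\rho$, and standardized effects are at most $R$, then

$$
\kappa_0=\frac2\pi(1-\rho)R^2\log\frac1{R^2}+O(R^2)\qquad(R\to0).
$$

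Weaker experiments therefore permit deeper dependence. The logarithm is the price of not knowing the true effects.

This paper builds on work on the returns to experimentation [1, 2] and on learning from weak signals [3]. For independent Gaussian experiments, Chen et al. [4] evaluate and select rules at nearly parametric rates. The corrections for the winner's curse in [1, 4] solve the problem for $T=1$, and our estimator uses such a correction as its last step.

It also relates to causal inference under threshold rules. The idea of treating measurement noise as randomization, and of choosing weights that balance a latent variable, is due to Eckles et al. [5], who study one decision per unit. Ghosh and Wager [6] allow general dynamics without a known noise law, and estimate the derivative of the value at the current threshold. We study arbitrary changes of rule. When likelihood ratios are known, the Kullback–Leibler divergence determines the sample size for importance sampling [7]. Work on partially observed decision processes gives rates under overlap [8], estimators based on exact bridge functions [9], and examples of exponential hardness [10]. We know of no earlier result giving the exact exponent for a given pair of rules without overlap or exact weights.

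Our tools have classical sources. The quantity $\kappa_s$ is a rescaled logarithm of a complex interpolation norm, and Lemma 3.3 adapts Calderón's duality argument [11]. Interpolation norms have been used to study Rényi divergences [12]. Lemma 3.4 uses the modulus of continuity method of Donoho and Liu [13] and Polyanskiy and Wu [14]; the latter also use the three-lines theorem. Our contribution is to show that one such norm determines the minimax exponent of the whole sequential problem, and to evaluate it.

The paper proceeds as follows:

- Section 2 defines cumulative returns under dependence.
- Section 3 gives the estimator and proves that its exponent is optimal.
- Section 4 computes the critical depth for weak Gaussian experiments.
- Section 5 applies the results to choosing a rule and to a single long history.

## 2 Framework and Notation

An experiment has an unknown parameter $\theta\in\Theta$, data $X\sim P_\theta$, and $K$ arms with mean rewards $r_a(\theta)\in[-1,1]$. The data may be unit-level records or summary statistics, and may include a random seed. A decision rule is a measurable map from $X$ to $[K]$. Fix a status quo rule $D_0$ and a challenger $D$, and write

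$$
\pi^0_a(\theta)=P_\theta(D_0(X)=a),\qquad \pi_a(\theta)=P_\theta(D(X)=a),\qquad V(\theta)=\sum_a\pi_a(\theta)r_a(\theta).
$$

The firm runs $N=nT$ experiments in $n$ independent lineages. Experiment $j$ of lineage $i$ has parameter

$$
\theta_{ij}=\theta_{ij}(A_{i1},\dots,A_{i,j-1}),
$$

where $A_{il}$ is the arm launched in experiment $l$. Given the earlier data in its lineage, $X_{ij}$ has law $P_{\theta_{ij}}$. We call the collection of functions $\theta_{ij}(\cdot)$ a *program*. These functions are fixed, unknown, and unrestricted, and they may differ across lineages.

The observed launches are $A_{ij}=D_0(X_{ij})$. Let $\mathbb E_D$ denote expectation when every experiment is decided by $D$ instead. The target is the cumulative return per experiment,

$$
\Gamma(D)=\frac1N\sum_{i,j}\mathbb E_D[r_{A_{ij}}(\theta_{ij})]=\frac1N\sum_{i,j}\mathbb E_D[V(\theta_{ij})].
$$

Without dependence, this is the expectation of the target in [1]. The minimax error is

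$$
\mathcal E(n,T)=\inf_{\hat\Gamma}\ \sup_{\text{programs}}\ \left(\mathbb E\big[(\hat\Gamma-\Gamma(D))^2\big]\right)^{1/2}.
$$

For a complex-valued statistic $w$, an array $g=(g_a(\theta))$, and a set $F\subseteq\Theta$, define

$$
(\mathcal Mw)_a(\theta)=\mathbb E_\theta[w(X)\mathbf 1\{D_0(X)=a\}],
$$

$$
\|w\|_F=\sup_{\theta\in F}(\mathbb E_\theta|w|^2)^{1/2},\qquad |g|_F=\sup_{\theta\in F}\sum_a|g_a(\theta)|.
$$

We omit $F$ when $F=\Theta$. Note that $|\mathcal Mw|_F\le\|w\|_F$.

**Assumption 1.**

- (a) There is a $\theta_0\in\Theta$ with $P_\theta\ll P_{\theta_0}$ for every $\theta$.
- (b) $V$ is not constant.
- (c) There are real statistics $v_n$ with $\sup_\theta|\mathbb E_\theta v_n-V(\theta)|\le n^{-1/2}$ and $\|v_n\|\le n^{o(1)}$.

Part (c) says that the winner's curse can be corrected within one experiment. In the Poisson sample size model of [1] with bounded rewards, the scaled leave-one-out estimator satisfies it with zero bias. Part (a) holds there if outcomes are countable and some parameter has full support. Appendix A.1 verifies (c) for the Gaussian model. Constants $c,C>0$ may change between lines and never depend on $n$ or $T$.

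## 3 Proposed Methodology

The natural baseline replays the challenger on the past tests and reports $N^{-1}\sum_{i,j}v_n(X_{ij})$. This averages $V$ over the experiments generated by $D_0$. Under dependence, its bias need not vanish.

If some statistic satisfied $\mathcal Mw=\pi$, we could correct the baseline by weighting experiment $j$ with $\prod_{l<j}w(X_{il})$. In a complete family, such as the Gaussian, this equation forces $w\mathbf 1\{D_0=a\}=\mathbf 1\{D=a\}$ for all $a$. It therefore has no solution unless the rules agree almost everywhere. We will instead connect the attainable arrays $\mathcal Mw$ to the desired array $\pi$ by analytic continuation.

### 3.1 The Estimator

Let $S=\{z:0<\operatorname{Re}z<1\}$, with edges $\partial_0=\{\operatorname{Re}z=0\}$ and $\partial_1=\{\operatorname{Re}z=1\}$. For $s\in(0,1)$, let $\omega$ be harmonic measure at $s$. It is a probability measure on the two edges. On $\partial_1$ it has mass $s$ and density $\sin(\pi s)/[2(\cosh \pi y+\cos \pi s)]$ in $y=\operatorname{Im}z$.

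We use three standard facts [15]. Boundary values are nontangential limits, and conditions on them hold almost everywhere.

- A bounded analytic $f$ on $S$ satisfies $f(s)=\int f\,d\omega$.
- If also $|f|\le M_j$ on $\partial_j$, then $|f(z)|\le M_0^{1-\operatorname{Re}z}M_1^{\operatorname{Re}z}$. This is the three-lines theorem.
- If $M$ is a measurable boundary function bounded above and away from zero, there is an *outer function* $O$. Both $O$ and $1/O$ are bounded and analytic, $|O|=M$ on the boundary, and $O(s)=\exp\int\log M\,d\omega$.

**Definition.** A *weight family of order $s$ and cost $\kappa$* is a jointly measurable collection of statistics $(w_z)_{z\in\partial_1}$ with the following property. For every $\theta$ there is a bounded analytic $G(\theta,\cdot):S\to\mathbb C^K$ such that

$$
G(\theta,s)=\pi(\theta),\qquad G(\theta,z)=(\mathcal Mw_z)(\theta)\ \text{ on }\partial_1, \tag{1}
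$$

$$
\sum_a|G_a(\theta,z)|\le1\ \text{ on }\partial_0,\qquad \mathbb E_\theta|w_z|^2\le e^\kappa\ \text{ on }\partial_1. \tag{2}
$$

Let $\kappa_s$ be the infimum of the costs, with $\kappa_s=\infty$ if no family exists. Put $\kappa_0=\inf_{0<s<1}\kappa_s$.

The constraints are convex in $(w,G,e^\kappa)$ and involve only one experiment. Applying the three-lines theorem to $\sum_aG_a$ shows that every cost is nonnegative.

The bounds (2) can be arranged by rescaling. Suppose (1) holds, with $\sum_a|G_a|\le M(z)$ on $\partial_0$ and $\|w_z\|\le M(z)$ on $\partial_1$, where $M$ is bounded above and away from zero. Multiplying $G$ and $w$ by $O(s)^{z/s}/O(z)$ gives a weight family. Hence

$$
\frac s2\,\kappa_s\le\int\log M\,d\omega. \tag{3}
$$

For intuition, suppose $\theta$ is known and $\pi^0>0$. Let $\alpha=2/(2-s)$ and take

$$
w_z=(\pi_a/\pi_a^0)^{\alpha(1-z/2)}\quad\text{on }\{D_0=a\}, \tag{4}
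$$

with powers of zero read as zero. Then (3) gives the cost $(\alpha-1)^{-1}\log\sum_a\pi_a^\alpha(\pi_a^0)^{1-\alpha}$, the Rényi divergence of order $\alpha$. The quantity $\kappa_s$ plays this role when $\theta$ is seen only through $X$.

> **Analytic Reweighting Algorithm**
>
> - Choose a weight family of order $s$ and cost $\kappa$. Set $H=(ne^{-T\kappa})^{1/2}$.
> - For each experiment, compute
> $$W_{ij}=\operatorname{Re}\int_{\partial_1}H^{z-s}\prod_{l<j}w_z(X_{il})\,\omega(dz).$$
> - Return $\hat\Gamma=N^{-1}\sum_{i,j}W_{ij}\,v_n(X_{ij})$.

Each weight is a one-dimensional integral, whatever the depth.

**Theorem 3.1.** *For every program and all $n$ and $T$,*

$$
\left(\mathbb E\big[(\hat\Gamma-\Gamma(D))^2\big]\right)^{1/2}\le(2+\|v_n\|)\left(\frac{e^{T\kappa}}n\right)^{s/2}.
$$

*Proof.* Fix $i$ and $j$. For a launch path $\mathbf a\in[K]^{j-1}$, write $\theta_l=\theta_{il}(a_1,\dots,a_{l-1})$. Define

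$$
f(z)=H^{z-s}\sum_{\mathbf a}V(\theta_j)\prod_{l<j}G_{a_l}(\theta_l,z).
$$

By (1), $f(s)=\mathbb E_D[V(\theta_{ij})]$. On $\partial_0$, summing over $a_{j-1},\dots,a_1$ in that order gives $|f|\le H^{-s}$. On $\partial_1$, successive conditioning gives

$$
f(z)=H^{z-s}\,\mathbb E\Big[V(\theta_{ij})\prod_{l<j}w_z(X_{il})\Big].
$$

Since $f(s)=\int f\,d\omega$, the mean of $W_{ij}V(\theta_{ij})$ is within $H^{-s}$ of $\mathbb E_D[V(\theta_{ij})]$.

Minkowski's inequality and (2) give $\mathbb EW_{ij}^2\le H^{2-2s}e^{T\kappa}=nH^{-2s}$. Replacing $V(\theta_{ij})$ by $v_n(X_{ij})$ therefore adds bias at most $H^{-s}$. Each score $W_{ij}v_n(X_{ij})$ has second moment at most $nH^{-2s}\|v_n\|^2$, and so does each lineage average. By independence of the lineages, $\hat\Gamma$ has standard deviation at most $H^{-s}\|v_n\|$. ∎

### 3.2 Optimality

Our main result is that no estimator has a better exponent.

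**Theorem 3.2.** *Let Assumption 1 hold, and let $n\to\infty$ with $T/\log n\to\lambda\in(0,\infty)$.*

*(a) The minimax error is $\mathcal E(n,T)=n^{-\eta(\lambda)+o(1)}$, where*

$$
\eta(\lambda)=\sup_{0<s<1}\frac s2\,(1-\lambda\kappa_s)_+.
$$

*(b) Suppose $\kappa_0<\infty$. If $\lambda\kappa_0<1$, the minimax error decays polynomially in $n$. If $\lambda\kappa_0>1$, it stays bounded away from zero.*

The proof has three steps. We first obtain a dual description of $\kappa_s$. We then turn dual objects for $k$ experiments into pairs of priors that are hard to distinguish. Finally, tensor powers connect the two.

For finite $F\subseteq\Theta$ and $\mu\in\mathbb C^{F\times[K]}$, put $\langle\mu,g\rangle=\sum_{\theta,a}\mu_a(\theta)g_a(\theta)$ and

$$
[\mu]_0=\sum_{\theta\in F}\max_a|\mu_a(\theta)|,\qquad [\mu]_1=\sup_{\|w\|_F\le1}|\langle\mu,\mathcal Mw\rangle|.
$$

The norm $[\cdot]_0$ is dual to $|\cdot|_F$. A *witness* is a finite set $F$ together with a bounded analytic map $\mu:S\to\mathbb C^{F\times[K]}$ satisfying $[\mu(z)]_j\le1$ on $\partial_j$ for $j=0,1$.

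**Lemma 3.3.** *We have $e^{s\kappa_s/2}=\sup|\langle\mu(s),\pi\rangle|$, where the supremum is over witnesses. Moreover, $\kappa_s$ is nondecreasing in $s$.*

*Proof.* Call the supremum $M$. Given a witness and a weight family of cost $\kappa$, the function $\langle\mu(z),G(\cdot,z)\rangle$ is bounded by $1$ on $\partial_0$ and by $e^{\kappa/2}$ on $\partial_1$. Thus $M\le e^{s\kappa_s/2}$.

For the converse, suppose $M<M'<\infty$. We construct a family of cost $\kappa=(2/s)\log M'$.

*Finite parameter sets.* Fix a finite $F$ containing $\theta_0$, and let $\mu:S\to\mathbb C^{F\times[K]}$ be bounded and analytic. Dividing $\mu$ by the outer function with modulus $[\mu(z)]_{\operatorname{Re}z}+\epsilon$ produces a witness. Jensen's inequality and $\epsilon\to0$ give

$$
|\langle\mu(s),\pi\rangle|\le M\int[\mu(z)]_{\operatorname{Re}z}\,d\omega.
$$

By Hahn–Banach, the functional $\mu\mapsto\langle\mu(s),\pi\rangle$ extends to $L^1(\omega;\mathbb C^{F\times[K]})$ with the same bound. The extension has the form $\int\langle\mu,G\rangle\,d\omega$ for a bounded $G$. For almost every $z$, this $G$ satisfies

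$$
|\langle m,G(z)\rangle|\le M[m]_{\operatorname{Re}z}\quad\text{for all }m\in\mathbb C^{F\times[K]}. \tag{5}
$$

Let $\psi$ map $S$ conformally onto the unit disc with $\psi(s)=0$. It carries $\omega$ to the uniform measure on the circle. Taking $\mu=m\psi^l$ shows that $\int G\,d\omega=\pi$ and $\int\psi^lG\,d\omega=0$ for $l\ge1$. Hence $G$ is the boundary value of a bounded analytic function with $G(s)=\pi$.

On $\partial_0$, (5) gives $|G(z)|_F\le M$. On $\partial_1$, it places $G(z)$ in the closure of $\{\mathcal Mw:\|w\|_F\le M\}$, by the separation theorem. This closure is a norm ball in the finite-dimensional range of $\mathcal M$. It therefore lies in the convex hull of finitely many points $\mathcal Mw^{(l)}$ with $\|w^{(l)}\|_F\le M'$.

Choosing the convex coefficients measurably gives a jointly measurable $w_z$ with $\mathcal Mw_z=G(z)$ on $F$ and $\|w_z\|_F\le M'$. The rescaling used for (3) now yields (1) and (2) at cost $\kappa$ for all $\theta\in F$.

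*All parameters.* Let $\mathcal C_\theta\subset L^2(\omega|_{\partial_1}\otimes P_{\theta_0})$ consist of the $w$ that satisfy (1) and (2) at $\theta$, for some $G$, at cost $\kappa$. This set is well defined by Assumption 1(a), and it is convex.

It is also closed. Given a convergent sequence in $\mathcal C_\theta$, pass to an almost everywhere convergent subsequence. Fatou's lemma preserves the second moment bound. Uniform integrability gives convergence of $(\mathcal Mw_z)(\theta)$ for almost every $z$. The corresponding functions $G$ are uniformly bounded, so a subsequence converges weakly in $L^2(\omega)$. The limit retains the moment identities and convex boundary constraints above.

Thus every $\mathcal C_\theta$ is weakly closed, and the bounded set $\mathcal C_{\theta_0}$ is weakly compact. We have shown that finite intersections are nonempty, so $\bigcap_\theta\mathcal C_\theta\ne\emptyset$. This proves the formula.

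*Monotonicity.* Vertical translates of witnesses are witnesses. Hence $|\langle\mu(z),\pi\rangle|\le e^{s\kappa_s/2}$ on the whole line $\operatorname{Re}z=s$, while it is at most $1$ on $\partial_0$. For $x<s$, the three-lines theorem gives $|\langle\mu(x),\pi\rangle|\le e^{x\kappa_s/2}$. Therefore $\kappa_x\le\kappa_s$. ∎

Next, regard $k$ independent experiments as one experiment, with parameter set $\Theta^k$, arm set $[K]^k$, and both rules applied coordinatewise. Its challenger array is $\pi^{\otimes k}$, and we keep the same notation for its norms. For $0<t\le1$, define

$$
\Omega_k(t)=\sup\big\{|\langle\mu,\pi^{\otimes k}\rangle|:\ [\mu]_0\le1,\ [\mu]_1\le t\big\},
$$

where $\mu$ ranges over arrays on $F^k\times[K]^k$ and $F$ over finite subsets of $\Theta$. We record four properties.

First, $t\le\Omega_k(t)\le1$. For the lower bound, take $\mu_{\mathbf a}(\theta)=t$ at one parameter and all $\mathbf a$. Also, $\Omega_k$ is nondecreasing, and $\Omega_k(ut)\ge u\,\Omega_k(t)$ for $0<u\le1$.

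Second, apply Hahn–Banach in the product of the spaces $L^2(P_\theta)$, $\theta\in F^k$, with the maximum norm. This gives functions $h_\theta$ with

$$
\sum_{\theta,\mathbf a}\mu_{\mathbf a}(\theta)\mathbf 1\{D_0=\mathbf a\}P_\theta=\sum_\theta h_\theta P_\theta,\qquad \sum_\theta\|h_\theta\|_{L^2(P_\theta)}=[\mu]_1. \tag{6}
$$

Conversely, for any representation of the left-hand measure in this form, Cauchy–Schwarz gives $[\mu]_1\le\sum_\theta\|h_\theta\|_{L^2(P_\theta)}$.

Third, taking products of these representations gives $[\mu\otimes\mu']_1\le[\mu]_1[\mu']_1$. The same holds directly for $[\cdot]_0$, and enlarging $F$ increases neither quantity. Hence

$$
\Omega_{k+l}(tt')\ge\Omega_k(t)\,\Omega_l(t'). \tag{7}
$$

It also follows that $\mu(z)^{\otimes k}$ is a witness whenever $\mu(z)$ is. By the three-lines theorem,

$$
|\langle\mu(z)^{\otimes k},\mathcal Mw\rangle|\le|\mathcal Mw|_{F^k}^{1-\operatorname{Re}z}\,\|w\|_{F^k}^{\operatorname{Re}z}. \tag{8}
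$$

Fourth, for every finite $F$ there is a statistic $w$ of the $k$ experiments with

$$
|\pi^{\otimes k}-\mathcal Mw|_{F^k}+t\|w\|_{F^k}\le2\,\Omega_k(t). \tag{9}
$$

To see this, consider the norm $g\mapsto\inf_w\{|g-\mathcal Mw|_{F^k}+t\|w\|_{F^k}\}$. A norming functional $\mu$ at $\pi^{\otimes k}$ has $[\mu]_0\le1$ and $[\mu]_1\le t$. So the norm of $\pi^{\otimes k}$ is at most $\Omega_k(t)$.

**Lemma 3.4.** *There is a $c>0$ such that, for all $1\le k<T$,*

$$
\mathcal E(n,T)\ge c\,\frac{T-k}T\,\Omega_k(n^{-1/2})-n^{-1/2}\qquad\text{and}\qquad\mathcal E(n,T)\ge cN^{-1/2}.
$$

*Proof.* Put $\theta^-=\theta_0$, and choose $\theta^+$ with $V(\theta^+)\ne V(\theta^-)$. Their sampling laws are not mutually singular. Assign one of these two parameters to each experiment, independently and uniformly, regardless of launches. The Bayes squared error is $N^{-1}\mathbb E\operatorname{Var}(V(\theta)\mid X)$, and this expectation is positive. This proves the second bound.

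For the first, let $t=n^{-1/2}$ and take any $\mu$ feasible for $\Omega_k(t)$. After rotating and taking real parts, we may assume that $\mu$ and the $h_\theta$ in (6) are real, and that $\langle\mu,\pi^{\otimes k}\rangle\ge0$. Choose a probability vector $\nu$ on $F^k$ with

$$
\nu_\theta\ge\frac12\max_{\mathbf a}|\mu_{\mathbf a}(\theta)|+\frac1{2t}\|h_\theta\|_{L^2(P_\theta)}.
$$

We define two priors, labeled $\pm$, by generating each lineage independently.

1. Draw the parameters $\theta$ of the first $k$ experiments from $\nu$. These do not depend on launches.
2. For each path $\mathbf a\in[K]^k$, draw a sign $\xi(\mathbf a)$ with mean $\pm\mu_{\mathbf a}(\theta)/(2\nu_\theta)$.
3. After the launch path $\mathbf a$, give all $T-k$ remaining experiments the parameter $\theta^{\xi(\mathbf a)}$.

The two prior means of $\Gamma(D)$ differ by

$$
\Delta=\frac{T-k}{T}\cdot\frac{|V(\theta^+)-V(\theta^-)|}2\cdot\langle\mu,\pi^{\otimes k}\rangle.
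$$

Under either prior, $\Gamma(D)$ has standard deviation at most $t$.

Reveal to the analyst the sign $\xi$ on the realized path. The later data then carry no further information about the label. By (6), the law of the first $k$ observations together with $\xi$ is

$$
Q_\pm(dx,\xi)=\frac12\sum_\theta\Big(\nu_\theta\pm\frac\xi2h_\theta(x)\Big)P_\theta(dx).
$$

Let $Q=(Q_++Q_-)/2$. Cauchy–Schwarz gives

$$
\chi^2(Q_\pm\|Q)\le\frac14\sum_\theta\frac{\|h_\theta\|_{L^2(P_\theta)}^2}{\nu_\theta}\le\frac{t^2}2.
$$

Hence $\operatorname{TV}(Q_+^{\otimes n},Q_-^{\otimes n})\le(e^{1/2}-1)^{1/2}<0.81$. By Le Cam's two-point inequality, under one of the priors any estimator has root mean squared distance at least $c\Delta$ from the prior mean of $\Gamma(D)$. The triangle inequality gives $\mathcal E(n,T)\ge c\Delta-t$. Take the supremum over $\mu$. ∎

*Proof of Theorem 3.2(a).* The upper bound follows from Theorem 3.1 and $\mathcal E\le1$.

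For the lower bound, (7) and Fekete's lemma show that, for $\tau\ge0$, the limit

$$
J(\tau)=-\lim_{k\to\infty}\frac1k\log\Omega_k(e^{-k\tau})
$$

exists, and that $\Omega_k(e^{-k\tau})\le e^{-kJ(\tau)}$ for every $k$. The first property of $\Omega_k$ shows that $J$ is nondecreasing and $1$-Lipschitz, with $J(0)=0$. By (7) it is midpoint convex, and hence convex. We claim that

$$
J(\tau)\le\sup_{0<s<1}s\,(\tau-\kappa_s/2)_+. \tag{10}
$$

We may assume $J(\tau)>0$. A supporting line at $\tau$ then has the form $x\mapsto\sigma(x-\tau_1)$, with $0<\sigma\le1$ and $0\le\tau_1<\tau$. Therefore

$$
\Omega_k(t)\le(te^{k\tau_1})^\sigma\quad\text{for all }k\text{ and all }0<t\le1.
$$

Fix $s<\sigma$ and a witness $\mu$ on $F$. For $l\ge0$, apply (9) with $t=2^{-l}e^{-k\tau_1}$ to obtain $w_l$, and put $w_{-1}=0$. Then $\mathcal Mw_l\to\pi^{\otimes k}$ on $F^k$, and

$$
|\mathcal M(w_l-w_{l-1})|_{F^k}\le6\cdot2^{-l\sigma},\qquad\|w_l-w_{l-1}\|_{F^k}\le6\cdot2^{l(1-\sigma)}e^{k\tau_1}.
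$$

Applying (8) to each increment gives

$$
|\langle\mu(s),\pi\rangle|^k\le6\,e^{ks\tau_1}\sum_{l\ge0}2^{-l(\sigma-s)}.
$$

Take $k$th roots and let $k\to\infty$. Lemma 3.3 then gives $\kappa_s\le2\tau_1$. Letting $s\uparrow\sigma$ proves (10), because $J(\tau)=\sigma(\tau-\tau_1)$.

Now take $k=T-1$, so that $n^{-1/2}=e^{-k(\tau+o(1))}$ with $\tau=1/(2\lambda)$. By (10) and the scaling property of $\Omega_k$,

$$
\Omega_k(n^{-1/2})\ge n^{-\eta(\lambda)-o(1)}.
$$

The first bound of Lemma 3.4 finishes the proof when $\eta(\lambda)<1/2$. The second does so when $\eta(\lambda)=1/2$. ∎

*Proof of Theorem 3.2(b).* If $\lambda\kappa_0<1$, then $\eta(\lambda)>0$.

Suppose $\lambda\kappa_0>1$. Choose $\gamma<1$, $\tau$, and $\kappa$ with $1/(\gamma\lambda)<2\tau<\kappa<\kappa_0$, and let $k=\lfloor\gamma T\rfloor$. Eventually $n^{-1/2}\ge e^{-k\tau}$. By Lemma 3.4, it suffices to show that $\epsilon_k=2\,\Omega_k(e^{-k\tau})$ stays bounded away from zero.

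Lemma 3.3 at $s=1/k$ supplies a witness with $|\langle\mu(1/k),\pi\rangle|^k\ge e^{\kappa/2}$. Take $w$ from (9) with $t=e^{-k\tau}$, and write $\langle\mu(z),\pi\rangle^k=f_1(z)+f_2(z)$, where

$$
f_1(z)=\langle\mu(z)^{\otimes k},\mathcal Mw\rangle,\qquad f_2(z)=\langle\mu(z)^{\otimes k},\pi^{\otimes k}-\mathcal Mw\rangle.
$$

By (8), $|f_1(z)|\le(1+\epsilon_k)(2e^{k\tau})^{\operatorname{Re}z}$. On $\partial_0$, we have $|f_2|\le\epsilon_k$.

Fix $s_0$ with $\kappa_{s_0}<\infty$. On the line $\operatorname{Re}z=s_0$, Lemma 3.3 gives $|f_2|\le e^{ks_0\kappa_{s_0}/2}+|f_1|\le e^{Ck}$, with $C$ independent of $k$. Apply the three-lines theorem to $f_2$ on $0<\operatorname{Re}z<s_0$, and evaluate at $z=1/k$:

$$
e^{\kappa/2}\le(1+\epsilon_k)\,2^{1/k}e^\tau+\epsilon_k^{\,1-1/(ks_0)}e^{C/s_0}.
$$

If $\epsilon_k\to0$ along a subsequence, this gives $\kappa\le2\tau$, a contradiction. ∎

## 4 Example: Replacing a Proxy Metric in Weak Experiments

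Theorem 3.2 allows $\kappa_s=\infty$ for every $s$. This happens, for example, when the challenger launches an arm that the status quo never does. We now show that in weak Gaussian experiments, sampling noise alone makes $\kappa_0$ finite.

### 4.1 Setup

As in Section 4 of [1], each experiment reports Gaussian treatment effect estimates with a common covariance, which we take as known. After whitening,

$$
X\sim\mathcal N(\theta,\mathrm{Id}_d),\qquad\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}.
$$

Rewards are linear in $\theta$ and scaled to lie in $[-1,1]$, with $V\not\equiv0$. We assume that every region $\{D_0=a\}$ has positive Lebesgue measure. The challenger is arbitrary.

Call $D_0$ *wide* if each of its regions contains a translate of a nonempty open cone. Launching the arm with the largest significant gain in a linear proxy is a wide rule.

Let $p=\pi^0(0)$ and $q=\pi(0)$ be the launch probabilities when all effects are zero, and let

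$$
I(R)=\max_{|\theta|\le R}\operatorname{KL}\big(\pi(\theta)\,\|\,\pi^0(\theta)\big).
$$

### 4.2 Closed-Form Analysis

**Theorem 4.1.** *Fix the two rules.*

*(a) For every $R$, we have $I(R)\le\kappa_0<\infty$. If $D_0$ is wide, then $\kappa_s<\infty$ for all $s<1$.*

*(b) As $R\to0$, $\kappa_0\to\operatorname{KL}(q\|p)$.*

*(c) If $q=p$, then as $R\to0$,*

$$
\kappa_0=I(R)\log(1/R^2)+O(R^2).
$$

The proof is in Appendix A. By part (a) and Theorem 3.1, the history of a wide status quo permits error $n^{-1/2+o(1)}$ for every challenger whenever $T=o(\log n)$.

Part (b) describes a change of significance level. Part (c) describes a change of proxy at the same level. Let the two rules launch when $u\cdot X>x_*$ and when $u'\cdot X>x_*$, for unit vectors $u,u'$. The noise correlation of the proxies is $\rho=u\cdot u'<1$. Writing $\varphi$ and $\Phi$ for the standard normal density and distribution function, a Taylor expansion gives

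$$
I(R)=\frac{(1-\rho)\,\varphi(x_*)^2}{\Phi(x_*)\Phi(-x_*)}\,R^2+O(R^3).
$$

The critical depth therefore satisfies

$$
\frac{T^*}{\log n}\sim\frac{\Phi(x_*)\Phi(-x_*)}{(1-\rho)\,\varphi(x_*)^2}\cdot\frac1{R^2\log(1/R^2)}\qquad(R\to0).
$$

Setting $x_*=0$ gives the formula in the introduction.

For comparison, suppose each true effect were revealed after its experiment. The rescaled weights (4) could then depend on $\theta$, and the proof of Theorem 3.1 would give consistency whenever $\lambda<1/I(R)$. For a change of significance level, the analyst matches this benchmark as $R\to0$. For a change of proxy, every estimator falls short of it by the factor $\log(1/R^2)$, to first order.

## 5 Applications

### 5.1 Choosing Between Rules

A firm may only need to know which rule is better. This is as hard as estimating the challenger's returns. Let $V^0=\sum_a\pi^0_ar_a$, and define the regret of a choice $\hat D\in\{D_0,D\}$ as $\max\{\Gamma(D_0),\Gamma(D)\}-\Gamma(\hat D)$.

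**Corollary 5.1.** *In the setting of Theorem 3.2, suppose Assumption 1(c) also holds for $V^0$, and that $V-V^0$ takes both signs. If $\eta(\lambda)<1/2$, the minimax expected regret is $n^{-\eta(\lambda)+o(1)}$. If $1<\lambda\kappa_0<\infty$, it stays bounded away from zero.*

*Proof.* The unweighted baseline estimates $\Gamma(D_0)$ with error at most $n^{-1/2+o(1)}$. Choosing the rule with the larger estimate gives the upper bound.

For the lower bound, modify the priors of Lemma 3.4. With a small fixed probability $c_1$, generate a lineage as before. Otherwise give it one constant parameter, drawn from two points at which $V-V^0$ has opposite signs. Use the same mixing probabilities under both priors, chosen so that the two prior means of $\Gamma(D)-\Gamma(D_0)$ sum to zero. This is possible if $c_1$ is small enough in terms of those two points. The total variation bound is preserved.

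In the original construction, the prior means of $\Gamma(D_0)$ differ by at most $|\langle\mu,\mathcal M1\rangle|\le t$. So the gap $\Gamma(D)-\Gamma(D_0)$ now has opposite prior means of magnitude $\Delta'\ge c_1(\Delta-t)/2$, and standard deviation at most $2t$. Averaged over the two priors, the expected regret is at least $\Delta'(1-0.81)/2-2t$. The bounds on $\Omega_k$ in the proof of Theorem 3.2 complete the argument. ∎

### 5.2 A Single History

The estimator can also be used when the experiments do not split into independent lineages.

**Corollary 5.2.** *In the model of Section 4, consider one sequence of $N$ experiments. Suppose each parameter is an arbitrary, experiment-specific function of the previous $L$ launches. Then $\Gamma(D)$ can be estimated with root mean squared error $O(N^{-c})$, where $c>0$ depends only on the rules, $R$, and $L$.*

*Proof.* Take a weight family of finite cost $\kappa$, and $\lambda>0$ with $\lambda\kappa<1$. Set $T=\lceil\lambda\log N\rceil$ and $n=\lfloor N/T\rfloor$. For $j\ge T$, score experiment $j$ by treating experiments $j-T+1,\dots,j$ as a lineage. Sum the scores and divide by $N$.

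Condition on the data before this window. By the proof of Theorem 3.1, the score's mean is within $2H^{-s}$ of the expected reward at $j$ when $D$ takes over at the start of the window. The conditionally centered scores are uncorrelated at lags of at least $T$. Their average therefore has standard deviation $O(H^{-s}\|v_n\|)$.

Two runs of $D$ from different histories can be coupled to have equal data, with probability at least $2\Phi(-R)$ at each step. After $L$ consecutive successes they agree forever. Starting $D$ only at the window thus adds bias $O(e^{-cT})$. Omitting the first $T-1$ experiments adds at most $T/N$. ∎

We do not claim that the exponent in this corollary is optimal.

## 6 Conclusion

The cumulative returns of a new decision rule can be learned even when launches change later experiments and were never deliberately randomized. A divergence defined from one experiment determines both the best error exponent and the critical depth. For a change of proxy in weak experiments, that depth is of order $\log n/(R^2\log(1/R^2))$.

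The main substantive assumption is that earlier results affect later experiments only through launches. If teams react to the estimates themselves, or design experiments to suit the rule, further assumptions are needed. Section 4 also relies on a known Gaussian noise law and bounded effects. The optimality results are asymptotic, and we have not tested the estimator on data.

Two questions remain open. One is how to compute nearly optimal weight families at moderate signal-to-noise ratios. The other is the exact exponent for a single history with finite memory.

## References

1. W. Chou, C. Gray, N. Kallus, A. Bibaut, and S. Ejdemyr. Evaluating decision rules across many weak experiments. *KDD*, 2025. arXiv:2502.08763.
2. E. Azevedo, A. Deng, J. L. Montiel Olea, J. Rao, and E. G. Weyl. A/B testing with fat tails. *Journal of Political Economy*, 2020.
3. B. Koch, W. Chou, A. Bibaut, and N. Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.
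4. J. Chen, L. Lei, T. Sudijono, L. Sun, and T. Xie. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.
5. D. Eckles, N. Ignatiadis, S. Wager, and H. Wu. Noise-induced randomization in regression discontinuity designs. *Biometrika*, 2025. arXiv:2004.09458.
6. A. Ghosh and S. Wager. Non-parametric causal inference in dynamic thresholding designs. arXiv:2512.15244, 2025.
7. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
8. Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
9. A. Bennett and N. Kallus. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*, 2024.
10. P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
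11. A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Mathematica*, 1964.
12. S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *Journal of Mathematical Physics*, 2013.
13. D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
14. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
15. J. Garnett. *Bounded Analytic Functions*. Springer, 2007.
16. Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.

## Appendix A: Derivation of the Closed-Form Analysis

### A.1 The Reward Statistic

Let $h_{\mathbf k}$ be the orthonormal Hermite polynomials, so that $\mathbb E_\theta h_{\mathbf k}=\theta^{\mathbf k}/\sqrt{\mathbf k!}$. The Hermite coefficients of $\mathbf 1\{D=a\}$ are bounded by one. Since rewards are linear,

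$$
V(\theta)=\sum_{\mathbf k}c_{\mathbf k}\frac{\theta^{\mathbf k}}{\sqrt{\mathbf k!}},\qquad|c_{\mathbf k}|\le C\sqrt{1+|\mathbf k|}.
$$

The statistic $v=\sum_{|\mathbf k|\le m}c_{\mathbf k}h_{\mathbf k}$ has bias at most $C^m/\sqrt{m!}$. Gaussian hypercontractivity states that $\|v\|_{L^4(P_0)}\le3^{m/2}\|v\|_{L^2(P_0)}$. With Cauchy–Schwarz, this gives

$$
\mathbb E_\theta v^2\le e^{R^2/2}\|v\|_{L^4(P_0)}^2\le C^m.
$$

Taking $m$ to be a large multiple of $\log n/\log\log n$ verifies Assumption 1(c).

### A.2 Balancing Weights for One Experiment

The following lemma constructs balancing weights of the kind introduced in [5]. From here on, constants are uniform over $R\le R_0$, for any fixed $R_0$.

**Lemma A.1.** *Let $B\subset\mathbb R^d$ have positive Lebesgue measure, and let $g$ be real, bounded, and measurable. Put $\beta=1/2$ if $B$ contains a translate of a nonempty open cone. The choice $\beta=1$ is allowed for every $B$. For each $m\ge2$, there is a function $u_m$ supported on $B$ with*

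$$
\sup_x|u_m(x)|\le C^m(m!)^{\beta-1/2},\qquad\sup_{|\theta|\le R}|\mathbb E_\theta u_m-\mathbb E_\theta g|\le\frac{(CR)^{m+1}}{\sqrt{m!}}.
$$

*Proof.* Choose a ball $U$ with center $x_0$ and radius $\varrho$. For $\beta=1$, take a fixed unit ball that meets $B$ in positive measure. For $\beta=1/2$, take $U\subset B$ with $\varrho=\sqrt m$ and $|x_0|\le C\sqrt m$. Let $\nu$ be the uniform distribution on $B\cap U$. In both cases $d\nu/dP_0\le C^m$.

Let $Q$ be a real polynomial of degree at most $m$. The Brudnyi–Ganzburg inequality [16] states that, for measurable $E\subseteq U$ of positive volume,

$$
\sup_U|Q|\le\left(\frac{4d\operatorname{vol}U}{\operatorname{vol}E}\right)^m\sup_E|Q|.
$$

The set $E=\{x\in B\cap U:|Q(x)|\le2\|Q\|_{L^2(\nu)}\}$ has $\nu(E)\ge3/4$. Hence $\sup_U|Q|\le C^m\|Q\|_{L^2(\nu)}$. Chebyshev's growth bound along lines through $x_0$ gives $|Q(x)|\le(2+2|x-x_0|/\varrho)^m\sup_U|Q|$. Therefore

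$$
\int|Q|\,dP_0\le(C\sqrt m/\varrho)^m\|Q\|_{L^2(\nu)}.
$$

By Riesz representation, there is a polynomial $Q_m$ of degree at most $m$ with $\int Q_mQ\,d\nu=\int gQ\,dP_0$ for all such $Q$. It satisfies $\sup_U|Q_m|\le(C\sqrt m/\varrho)^m$. Then $u_m=Q_m\,d\nu/dP_0$ obeys the first bound.

Let $e_\theta(x)=\exp(\theta\cdot x-|\theta|^2/2)$. The bias is $\int Q_me_\theta\,d\nu-\int ge_\theta\,dP_0$. It is unchanged if we subtract from $e_\theta$ its Taylor polynomial of degree $m$ at $x_0$. The remainder is at most

$$
\frac{(R|x-x_0|)^{m+1}}{(m+1)!}\,e^{R(|x_0|+|x-x_0|)}.
$$

Both resulting integrals are bounded by $(CR\sqrt m)^{m+1}/(m+1)!$. This gives the second bound. ∎

### A.3 Proof of Theorem 4.1(a) and (b)

Put $\delta_a(\theta)=\pi_a(\theta)-(q_a/p_a)\pi^0_a(\theta)$. This function is smooth and vanishes at zero, so $|\delta|=O(R)$.

For each arm, apply Lemma A.1 with $B=\{D_0=a\}$ and $g=\mathbf 1\{D=a\}-(q_a/p_a)\mathbf 1_B$. Use $\beta=1/2$ if $D_0$ is wide and $\beta=1$ otherwise. Summing over arms gives functions $u_m$ with the same uniform bound and with $|\mathcal Mu_m-\delta|\le(CR)^{m+1}/\sqrt{m!}$.

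For $\beta s<1/2$, define

$$
U_z=u_2+\sum_{m\ge3}(m!)^{-\beta(z-s)}(u_m-u_{m-1}),\qquad z\in\partial_1,
$$

$$
Y(z)=\mathcal Mu_2+\sum_{m\ge3}(m!)^{-\beta(z-s)}\mathcal M(u_m-u_{m-1}),\qquad z\in\bar S.
$$

The $m$th terms are bounded by $C^m(m!)^{\beta s-1/2}$ and $(CR)^m(m!)^{\beta s-1/2}$, respectively, so both series converge uniformly. Thus $Y$ is bounded and analytic, $Y(s)=\delta$, and $Y(z)=\mathcal MU_z$ on $\partial_1$. Uniformly over $s\le1/4$ and $R\le1$,

$$
\sup_{z\in\partial_1}\sup_x|U_z(x)|\le C,\qquad\sup_{z\in\bar S}|Y(z)-\delta|\le CR^3. \tag{11}
$$

With $\alpha=2/(2-s)$ and $\zeta=R^{z-s}$, set

$$
G_a=\pi^0_a\,(q_a/p_a)^{\alpha(1-z/2)}+\zeta Y_a(z),\qquad w_z=(q_a/p_a)^{\alpha(1-z/2)}+\zeta U_z\ \text{ on }\{D_0=a\}. \tag{12}
$$

These are bounded and satisfy (1). By (3), $\kappa_s<\infty$ whenever $\beta s<1/2$.

For the lower bound in (a), fix $\theta$ and take $F=\{\theta\}$ and $\mu_a(z)=(\pi_a/\pi^0_a)^{z/2}$. This is a witness, by Cauchy–Schwarz. Jensen's inequality gives $\langle\mu(s),\pi\rangle\ge\exp\{s\operatorname{KL}(\pi\|\pi^0)/2\}$. Hence $\kappa_0\ge I(R)\ge\operatorname{KL}(q\|p)$.

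For (b), fix $s\le1/4$ and let $R\to0$. The terms containing $\zeta$ in (12) are $O(R^{1-s})$. As in (4), the bound (3) shows that $\limsup_{R\to0}\kappa_s$ is at most the Rényi divergence of order $\alpha$ from $q$ to $p$. Now use $\kappa_0\le\kappa_s$ and let $s\to0$. ∎

### A.4 Proof of Theorem 4.1(c)

Now $q=p$, so $\delta=\pi-\pi^0$ and $\sum_a\delta_a=0$. Write $I=I(R)$ and $\Lambda=\log(1/R)$. Uniformly on $\Theta$,

$$
\operatorname{KL}(\pi\|\pi^0)=\sum_a\frac{\delta_a^2}{2p_a}+O(R^3). \tag{13}
$$

In particular, $I=O(R^2)$.

*Upper bound.* Use (12) with $s=\Lambda^{-2}$, so that $G=\pi^0+\zeta Y$ and $w_z=1+\zeta U_z$. Take $R$ small.

On $\partial_1$, we have $|\zeta|\le2R$, and (11) gives $\mathbb E_\theta U_z=O(R^3)$. Hence $\|w_z\|\le e^{CR^2}$.

On $\partial_0$, we have $|\zeta|\le2$. Expanding the modulus and using (11) and (13),

$$
\sum_a|G_a|=\sum_a\left(\pi_a^0+\delta_a\operatorname{Re}\zeta+\frac{\delta_a^2(\operatorname{Im}\zeta)^2}{2p_a}\right)+O(R^3)\le\exp\big\{I(\operatorname{Im}\zeta)^2+CR^3\big\}.
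$$

The function $\zeta^2$ is bounded and analytic, and it equals $1$ at $z=s$. Therefore

$$
\int(\operatorname{Im}\zeta)^2\,d\omega=\frac12\left(\int|\zeta|^2\,d\omega-1\right)\le\frac{e^{2s\Lambda}-1}2=s\Lambda+O(s).
$$

By (3), $\kappa_0\le\kappa_s\le2I\Lambda+O(R^2)+O(R^3/s)=2I\Lambda+O(R^2)$.

*Lower bound.* We may assume $I>0$. Let $\theta$ attain $I$, and take $F=\{\theta,-\theta\}$. Let $\xi$ be a uniform sign and $X\sim P_{\xi\theta}$. Write $\mathbb E^0$ and $\mathbb E^D$ for expectations with $a=D_0(X)$ and $a=D(X)$, respectively. Put

$$
\epsilon=\epsilon_{\xi a}=\frac{\xi\,\delta_a(\theta)}{2p_a}=O(R),\qquad\bar\epsilon=\mathbb E^0\epsilon.
$$

Since $\pi^0(\theta)-\pi^0(-\theta)=O(R)$, we have $\bar\epsilon=O(R^2)$. Define

$$
b(x,z)=\frac{1+xR^{-z}}{1+xR^z},\qquad f_{\xi a}(z)=\frac{b(\epsilon_{\xi a},z)}{b(\bar\epsilon,z)}.
$$

For small $R$, the function $f$ is bounded and analytic on $S$, and $|f|=1$ on $\partial_0$. On $\partial_1$,

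$$
f=1+\frac{(\epsilon-\bar\epsilon)R^{-z}}{1+\bar\epsilon R^{-z}}+O(R^2).
$$

Because $\mathbb E[\xi\mid X]=\tanh(\theta\cdot X)$, the variable $\mathbb E^0[\epsilon-\bar\epsilon\mid X]$ has mean zero and $L^2$ norm $O(R^2)$. So $\mathbb E^0[f\mid X]$ is the sum of $1$, a centered variable of $L^2$ norm $O(R)$, and an $O(R^2)$ error. Its $L^2$ norm is therefore at most $e^{C_1R^2}$ for some constant $C_1$.

Since $\langle f/2,\mathcal Mw\rangle=\mathbb E^0[f\,w(X)]$, Cauchy–Schwarz shows that

$$
\mu_a(\xi\theta,z)=\tfrac12e^{-C_1R^2z}f_{\xi a}(z)
$$

is a witness. Let $\phi(z)=\langle\mu(z),\pi\rangle=e^{-C_1R^2z}\,\mathbb E^Df(z)$, which is analytic near zero and has $\phi(0)=1$. By Lemma 3.3,

$$
\kappa_0=\lim_{s\to0}\kappa_s\ge2\phi'(0)=4\Lambda\left(\mathbb E^D\frac\epsilon{1+\epsilon}-\frac{\bar\epsilon}{1+\bar\epsilon}\right)-2C_1R^2.
$$

The expression in parentheses is $\mathbb E^D\epsilon-\bar\epsilon-\mathbb E^D\epsilon^2+O(R^3)$. Using $\delta(-\theta)=-\delta(\theta)+O(R^2)$ and (13),

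$$
\mathbb E^D\epsilon-\bar\epsilon=\sum_a\frac{\delta_a(\theta)}{2p_a}\cdot\frac{\delta_a(\theta)-\delta_a(-\theta)}2=I+O(R^3),\qquad\mathbb E^D\epsilon^2=\frac I2+O(R^3).
$$

Hence $\kappa_0\ge2I\Lambda-O(R^2)$, which matches the upper bound. ∎
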